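# Unique Nash-Stackelberg Equilibria of Linear Hierarchies Are as Expressive as Linear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear multidivisional multilevel program is a Stackelberg hierarchy over one polytope in which the divisions at each level play a Nash game. This paper characterizes the equilibrium responses of such hierarchies, for rational data and an unrestricted number of levels. Suppose that every level has exactly one pure equilibrium after every feasible decision of the levels above. Then the responses are exactly the continuous maps between unit cubes that are definable in first-order linear real arithmetic, with polynomial-time translations in both directions. Two divisions per level suffice, and with three the equilibrium can be made unique among mixed strategies as well. If "exactly one" is weakened to "at most one," the responses are exactly the definable partial maps. Consequently, deciding one coordinate of an equilibrium that is known to exist and to be unique is complete for alternating exponential time with polynomially many alternations. If individual best responses are also unique, the equilibrium is an extreme point, and such hierarchies can be exponentially less concise.

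**Keywords:** multilevel optimization, game theory, Nash-Stackelberg equilibrium, representability, linear arithmetic, computational complexity

## 1 Introduction

In many organizations, decisions pass down a chain of command and several units act independently at each rank. Yang and Bialas [19] model this by a *linear multidivisional multilevel program*, called a *hierarchy* below. The variables are restricted to one polytope, and each division maximizes its own linear objective. The levels move in order from the top, and the divisions within a level play a Nash game.

To make the sequential problem meaningful, Yang and Bialas assume that a level never has more than one equilibrium (their Assumption 1). They ask whether Nash-Stackelberg equilibria exist, what they look like, and how they can be found. Their Theorem 6 asserts that an equilibrium always exists at an extreme point, where enumeration will find it.

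This paper gives different answers to all three questions. Let the hierarchy have rational data and depend on a parameter $u\in[0,1]^d$. Its *response* maps $u$ to designated equilibrium coordinates $y\in[0,1]^e$. Call the hierarchy *well posed* if every level has exactly one pure equilibrium after every feasible decision of the levels above. Call a map *definable* if its graph is described by linear inequalities, Boolean connectives and real quantifiers. With no bound on the number of levels, the following facts will be proved.

(a) The responses of well-posed hierarchies are exactly the continuous definable maps. Hierarchies and formulas can be converted into each other in polynomial time, and two divisions per level suffice (Theorems 1 and 4).

(b) Under Assumption 1 alone, the same holds for all definable partial maps. In particular, the set of parameters for which an equilibrium exists can be any definable subset of the cube (Theorems 1 and 5).

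(c) Deciding one coordinate of the equilibrium of a well-posed hierarchy is complete for alternating exponential time with polynomially many alternations. It therefore has no polynomial-time algorithm, and this conclusion needs no unproved hypothesis (Corollary 2).

(d) The extreme point theorem fails even for well-posed hierarchies. It is true when Assumption 1 holds and every individual best response is also unique (Theorem 2 and Section 6.1).

The substance of (a) is the bound on size. Hempel, Goulart and Lygeros [8] obtain any continuous piecewise affine map from a parametric linear program, starting from a list of its pieces. A formula, however, can define doubly exponentially many pieces. Its quantifiers may also have only discontinuous witnesses, whereas every variable of a well-posed hierarchy depends continuously on the decisions above it.

Earlier work mostly concerns a fixed number of levels. Basu, Ryan and Sankaranarayanan [2] characterize the sets that bilevel programs represent. With one division per level, the $L$-level problem is $\Sigma^p_{L-1}$-hard by Jeroslow [9] and $\Sigma^p_{L-1}$-complete by Sugishita and Carvalho [14] (see also [15]). Pang and Fukushima [11] show that games among leaders need not have equilibria, and Carvalho *et al.* [4] prove $\Sigma_2^p$-hardness of existence for a linear class. Aussel, Salas and Schmidt [1] show that, in an optimistic two-level problem, several followers can be replaced by one. In contrast, replacing a well-posed hierarchy by a well-posed one with a single division per level can require exponential growth.

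Several tools below are borrowed. Making one copy of a formula serve several purposes is a device used by Fischer and Rabin [7]. Players act as arithmetic gates in Daskalakis *et al.* [5], and stacks are stored in real numbers by Siegelmann and Sontag [13]. Enforcing a report by a challenge that is never made is familiar from implementation theory (Moore and Repullo [10]). The new work consists of carrying out subroutine calls, quantification and exact real evaluation while keeping the equilibrium unique after every history.

## 2 Two Introductory Examples

Each example describes a single level. Let $\gamma\in[0,1]$ be a number that the lower levels will compute only when asked. The decisions at this level determine a *report* $t\in[0,1]$ and an *alarm* $\alpha\in[0,1]$. The payoffs also involve a number $v\in[0,1]$ returned from below. It is a Borel function of the decisions at this level, about which only the following is known:

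$$v=\gamma\quad\text{whenever }\alpha=1. \tag{1}$$

The aim is a game whose only equilibrium has $t=\gamma$ and $\alpha=0$. The correct value is then reported, while the lower levels remain free for other work. The payoffs are piecewise linear, and Section 5.1 will convert them to linear objectives. Write $\operatorname{clip}(s)=\min\{1,\max\{0,s\}\}$.

### 2.1 Example one

Division 1 chooses $s\in[-1,2]$ and Division 2 chooses $\beta\in[-1,1]$. Put $t=\operatorname{clip}(s)$ and $\alpha=\min\{1,2|\beta|\}$. The payoffs are

$$U_1=\max\{0,\ \beta-s-1,\ s-\beta-2\},$$

$$U_2=\max\{-|\beta|,\ s-v-6(1-\beta),\ v-s-6(1+\beta)\}.$$

**Lemma 1** *Under (1), the only pure equilibrium is $(s,\beta)=(\gamma,0)$.*

PROOF. Since $|s-v|\le2$, the second term of $U_2$ is negative for $\beta<1/2$. For $\beta\ge1/2$ it equals $s-\gamma-6(1-\beta)$. The third term is symmetric. Hence the best responses of Division 2 are $\{1\}$ if $s>\gamma$, $\{-1\}$ if $s<\gamma$, and $\{-1,0,1\}$ if $s=\gamma$.

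The only best response to $\beta=1$ is $s=-1<\gamma$. The only best response to $\beta=-1$ is $s=2>\gamma$. Neither gives an equilibrium. When $\beta=0$, the payoff $U_1$ vanishes for all $s$. So $(\gamma,0)$ is an equilibrium, and there is no other. ■

### 2.2 Example two

A third division removes mixed equilibria as well. The cyclic pattern resembles known three-player games with no quasi-strict equilibrium (see van Damme [16]).

Division 1 chooses $(t,b_1)$, and Divisions 2 and 3 choose $b_2$ and $b_3$. All four variables lie in $[0,1]$. Put $\alpha=\min\{1,2b_2\}$ and

$$g_1=b_2-2b_3,\qquad g_2=|t-v|+b_3-2b_1,\qquad g_3=b_1-2b_2.$$

With $\psi(b,g)=\max\{-6b,\ g-6(1-b)\}$, the payoffs are

$$U_1=\psi(b_1,g_1)-\min\{|t-v|,b_2\},\qquad U_2=\psi(b_2,g_2),\qquad U_3=\psi(b_3,g_3).$$

**Lemma 2** *Under (1), the only equilibrium, pure or mixed, is $t=\gamma$, $b_1=b_2=b_3=0$.*

PROOF. Let $|g|\le2$. Then $\psi(0,g)=0$ and $\psi(1,g)=g$. Also $\psi(b,g)<0$ for $0<b<1/2$, and $\psi(b,g)<g$ for $1/2\le b<1$. By (1), $g_2$ is constant in $b_2$ on $[1/2,1]$. Thus every $b_2\in(0,1)$ is strictly dominated.

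For $b_2\in\{0,1\}$, the term subtracted in $U_1$ is $b_2|t-\gamma|$. Fractional values of $b_1$ and $b_3$ are then strictly dominated too.

Let $q_i$ be the probability that $b_i=1$, and let $\varepsilon$ be the expectation of $|t-\gamma|$. The gains from choosing $b_i=1$ rather than $0$ are, respectively,

$$q_2-2q_3,\qquad \varepsilon+q_3-2q_1,\qquad q_1-2q_2.$$

Suppose that $q_2>0$ in an equilibrium. Division 1 then chooses $t=\gamma$, so $\varepsilon=0$ and $q_3\ge2q_1$. If $q_3=0$, the first gain is positive and $q_1=1$, a contradiction. If $q_3>0$, then $q_1\ge2q_2>0$, and so $q_2\ge2q_3\ge4q_1\ge8q_2$, again a contradiction.

Hence $q_2=0$. If $q_1>0$, then $q_3=1$ and the first gain is negative, which is impossible. So $q_1=0$, and the second gain gives $\varepsilon+q_3\le0$. Only the stated profile remains. All three gains vanish there, so it is an equilibrium. ■

A level that plays either game is called an **audit level**.

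## 3 A Definition of the Problem

### 3.1 Notation

A **hierarchy** has levels $L$ (the top) through $1$, and a nonempty rational polytope $S$ given by linear inequalities. Division $i$ at Level $k$ controls the block $x_i^k$ and maximizes a rational linear function $c_i^kx$. The other blocks at its level are denoted by $x_{-i}^k$.

One further block, the parameter $u=x^{L+1}$, is controlled by nobody. The projection of $S$ onto $u$ is $[0,1]^d$, and $d=0$ is allowed. Put $x^{>k}=(x^{k+1},\dots,x^{L+1})$. The projection $Q^k$ of $S$ onto $x^{>k}$ is the set of **histories** at Level $k$, with $Q^0=S$.

Following [19], let $S^1=S$ and define

$$BR_i^k=\{x\in S^k:\ c_i^kx\ge c_i^k\tilde x\ \text{ for all }\tilde x\in S^k\text{ with }(\tilde x^k_{-i},\tilde x^{>k})=(x^k_{-i},x^{>k})\},$$

$$S^{k+1}=\bigcap_i BR_i^k .$$

The points of $S^{L+1}$ are the **Nash-Stackelberg equilibria**.

**Assumption 1** *For every $k$ and every $\eta\in Q^k$, at most one $x\in S^{k+1}$ has $x^{>k}=\eta$.*

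**Definition 1** *A hierarchy is* **well posed** *if there is always exactly one such $x$. It is* **strict** *if Assumption 1 holds and, for all $k$ and $i$, no two points of $BR_i^k$ agree in $(x_{-i}^k,x^{>k})$.*

With one division per level, strictness is the same as Assumption 1.

A hierarchy **realizes** a total or partial map $F$ from $[0,1]^d$ to $[0,1]^e$ if, for designated coordinates $y$, the projection of $S^{L+1}$ onto $(u,y)$ is the graph of $F$.

### 3.2 Linear arithmetic

A **formula** is built from linear inequalities with integer coefficients written in binary, the connectives $\neg,\wedge,\vee,\to,\leftrightarrow$, and quantifiers over $\mathbb R$. The following bounds come from the work of Ferrante and Rackoff [6] and Berman [3].

**Lemma 3** *Let $\varphi$ be a formula of length $n$.*

(i) *The set defined by $\varphi$ is a Boolean combination of half-spaces whose integer coefficients have absolute value at most $H=2^{2^{O(n)}}$.*

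(ii) *An alternating Turing machine can evaluate $\varphi$ at a rational point of $b$ bits in time polynomial in $b+2^n$, with $O(n)$ alternations.*

PROOF. Eliminating one quantifier by the Fourier-Motzkin method changes a coefficient bound $H$ to at most $2H^2$. This proves (i), for all subformulas at once.

A quantifier therefore need only range over $0$, the roots of these inequalities, the midpoints of two roots, and the roots shifted by $\pm1$. Each such choice multiplies the common denominator of the current point by at most $2H^2$, and a bound on its magnitude by $O(nH)$. The machine branches over all rationals within these bounds. At a connective it guesses the truth values of the parts and checks them universally. This proves (ii). ■

Let $\mathsf{AEXP}_{\rm poly}$ be the class of languages decided by alternating machines in time $2^{n^{O(1)}}$ with $n^{O(1)}$ alternations. It contains $\mathsf{EXP}$ and $\mathsf{NEXP}$.

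## 4 Properties of Equilibrium Response Sets

**Theorem 1** *For any hierarchy, a formula defining $S^{L+1}$ can be written in polynomial time. If the hierarchy is well posed, then $S^{L+1}$ is the graph of a continuous function of $u$.*

PROOF. Let the quantifier-free formula $\mathrm{Dev}_k(x,\tilde x)$ say that, for some $i$, the two points agree in $(x_{-i}^k,x^{>k})$ and $c_i^k\tilde x>c_i^kx$. Then

$$x\in S^{k+1}\iff\forall\tilde x\,\big[(\tilde x=x\vee\mathrm{Dev}_k(x,\tilde x))\to(\tilde x\in S^k\leftrightarrow\tilde x=x)\big].$$

The set $S^k$ occurs once, so each level adds only polynomially many symbols.

Now suppose that $S^k$ is the graph of a continuous function on $Q^{k-1}$, as is trivially true for $k=1$. The fibers of a polytope under a projection vary continuously (Walkup and Wets [17]). By Berge's maximum theorem, each $BR_i^k$ is therefore closed, and $S^{k+1}$ is compact. In a well-posed hierarchy $S^{k+1}$ is the graph of a function on $Q^k$, and a function with a compact graph is continuous. ■

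The next theorem gives a hypothesis under which the conclusion of Yang and Bialas is correct. For one division per level, the extreme point statement goes back to Wen [18].

**Theorem 2** *A strict hierarchy is well posed, and each $S^k$ is a union of faces of $S$. If $d=0$, its equilibrium is an extreme point of $S$.*

PROOF. Suppose that $S^k$ is a union of faces and is the graph of a continuous function on $Q^{k-1}$. As above, $BR_i^k$ is compact. By strictness it is the graph of a continuous function of $(x_{-i}^k,x^{>k})$. Let $r_i$ be the $x_i^k$-component of that function.

Fix a history $\eta$. Map each feasible Level-$k$ decision $z$ to the average over $i$ of the points $(r_i(z_{-i},\eta),z_{-i})$. This is a continuous map of a polytope into itself, so it has a fixed point by Brouwer's theorem. At a fixed point, $z_i=r_i(z_{-i},\eta)$ for every $i$. Thus an equilibrium exists. It is unique by Assumption 1, so $S^{k+1}$ is the graph of a continuous function on $Q^k$.

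Next let $x\in BR_i^k$ lie in the relative interior of a face $\Phi$, so that $\Phi\subseteq S^k$. Take $x'\in\Phi$ close to $x$. Let $x''$ be the point of $BR_i^k$ that agrees with $x'$ in $(x_{-i}^k,x^{>k})$. By continuity, $x''$ is close to $x$. Put

$$\hat x=x''+x-x'.$$

A constraint that is tight at $x$ is tight at $x'$, so it has equal slack at $\hat x$ and $x''$. Every other constraint is slack at both points. Hence $\hat x$ lies in the smallest face containing $x''$, and that face lies in $S^k$.

The points $\hat x$ and $x$ agree in $(x_{-i}^k,x^{>k})$, so $c_i^k\hat x\le c_i^kx$. This says that $c_i^kx''\le c_i^kx'$, and therefore $x'\in BR_i^k$.

Thus $BR_i^k$ is both open and closed in the relative interior of $\Phi$. Being closed, it contains $\Phi$. So every $BR_i^k$ is a union of faces, and so is their intersection. If $d=0$, the set $S^{L+1}$ is a single point, which must be a vertex. ■

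Assumption 1, as stated, does not imply strictness. Without strictness, two steps in [19] fail. The proof of Theorem 3 there treats the polytopes making up $S^k$ separately, although a point that is optimal in one may be beaten in another. The proof of Theorem 5 treats best response sets as convex, although they may be sets such as $\{-1,0,1\}$ in Example one.

## 5 Hierarchies with Prescribed Responses

This section proves the converse of Theorem 1. Section 5.1 translates a small programming language into well-posed hierarchies. Section 5.2 uses the language for quantified computations on exponentially long integers. Section 5.3 passes from integers to exact real values, and Section 5.4 treats partial maps.

### 5.1 Routines

A **library** is a list of **routines** $f_1,\dots,f_m$. Each routine has arguments in $[0,1]$ and a body consisting of finitely many instructions. An instruction in $f_r$ defines a new variable from the arguments and earlier variables in one of three ways:

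- **Gate:** $y:=1$, or $y:=a/2$, or $y:=a\oplus b=\min\{1,a+b\}$, or $y:=a\ominus b=\max\{0,a-b\}$.
- **Call:** $y:=f_q(a)$, where $q<r$ and $a$ is a tuple of variables.
- **Search:** $y:=\max_{0\le z\le1}f_q(a,z)$, where $q<r$. This is allowed only if $f_q(a,\cdot)$ has a unique maximizer for *every* $a$ in the unit cube.

The last variable is the output. Every routine computes a continuous function into $[0,1]$.

Gates compute, at polynomial cost, the clipped value of any expression built from dyadic affine functions by sums, differences, maxima and minima. To do so, divide the inputs by a sufficiently large power of two, and store every intermediate value as its positive and negative parts. At the end, undo the division by doublings $y\oplus y$. Such expressions will be used freely.

**Theorem 3** *From a library one can construct, in polynomial time, a well-posed hierarchy that realizes $f_m$. It has at most two divisions per level and one variable per division. Each constraint has at most three variables and integer data of absolute value at most $2$.*

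*Alternatively, the hierarchy can have at most three divisions per level, some controlling two variables, with each level's equilibrium unique among mixed strategies.*

PROOF. All variables lie in $[0,1]$. The bodies of $f_m,f_{m-1},\dots,f_1$ are laid out from the top down, **each exactly once**.

Every routine has an *input line*, which is a tuple of variables. Initially the line of $f_m$ is the parameter $u$, and the other lines hold zeros produced by gates. Calls create new versions of a line. A body takes the latest version of its own line as its arguments. Instructions are translated as follows.

A *gate* becomes a level with one division controlling $y$. In the four cases, the division

- maximizes $y$;
- maximizes $y$ subject to $2y\le a$;
- maximizes $y$ subject to $y\le a+b$;
- minimizes $y$ subject to $y\ge a-b$.

A *call* $y:=f_q(a)$ becomes the audit level of Example one, with its variables rescaled to $[0,1]$. It is followed by gates computing $y=t$, the alarm $\alpha$, and a new version $w'$ of the current input line $w$ of $f_q$:

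$$w_j'=\max\{w_j-\alpha,\ \min\{a_j,\ w_j+\alpha\}\}.$$

Thus $w'=w$ if $\alpha=0$, and $w'=a$ if $\alpha=1$. The quantity $v$ is the output variable of the body of $f_q$. Gates placed below all the bodies compute $(U_i+8)/16$, and Division $i$ of the audit level maximizes that variable.

A *search* becomes a level with one division that chooses $z\in[0,1]$, followed by the translation of the call $y:=f_q(a,z)$. The division maximizes $y$.

Let $S$ be defined by all these constraints. The constraints introduced at a level can be met for all values of the earlier variables. Lower levels therefore never restrict the choices available above them.

Call a level *faithful* at a point of $S$ if it behaves as intended on the operand values found at that point. A gate takes its stated value, an audit level has $\alpha=0$ and $t=f_q(a)$, and a search level chooses the maximizer. The following is proved by induction on $k$:

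> Over each history in $Q^k$ there is exactly one point of $S^{k+1}$, and Levels $1,\dots,k$ are faithful at that point.

The history is arbitrary, so upper levels need not have been faithful. By the induction hypothesis, each decision at Level $k$ has a unique continuation, and that continuation is faithful.

For a gate, the claim is immediate. At a search level, the choice $z$ earns $f_q(a,z)$, which has a unique maximizer.

Consider an audit level for $y:=f_q(a)$, and a decision with $\alpha=1$. The next version of the line of $f_q$ equals $a$. Every later audit level has alarm $0$, so this value reaches the body of $f_q$ unchanged. That body lies entirely below Level $k$ and is executed faithfully. Hence $v=f_q(a)$, and (1) holds with $\gamma=f_q(a)$. Lemma 1 completes the induction.

For the alternative, use Example two and Lemma 2. The feasible set at an audit level is a box, so mixed strategies are well defined there. Every other level has a single division with a unique maximizer. ■

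### 5.2 Computing with long integers

Fix $p\ge1$, and put $K=2^p$ and $N=2^K$. A routine is called *short* if its library can be constructed in time polynomial in $p$ and the length of the other input data.

If the coordinates of a map $g:[0,1]^r\to[0,1]^r$ are short, then so are those of its $M$-fold iterate, provided that $\log M$ is polynomially bounded. This follows by repeated squaring, since $g\circ g$ needs only calls to $g$. In particular, $2^{-M}x$ and $\min\{1,2^Mx\}$ are short. So are

$$\rho(x)=2\operatorname{dist}(Nx,\mathbb Z)\qquad\text{and}\qquad \tau_M(x)=1\ominus\min\{1,\,2^M(\tfrac12\ominus x)\}.$$

Indeed, $\rho$ is the $(K+1)$-fold iterate of $1-|2x-1|$. Note that $\tau_M(x)=1$ for $x\ge1/2$, and $\tau_M(x)=0$ for $x\le1/2-2^{-M}$.

When $\rho(x)\le1/2$, let $\langle x\rangle\in\{0,\dots,N\}$ be the integer nearest to $Nx$.

**Lemma 4** *There is a short routine with $\operatorname{mult}(\mu,x)=\mu\langle x\rangle/N$ whenever $\rho(x)\le1/2$.*

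PROOF. Put $x'=x/2+1/(4N)$. Then $2Nx'\in[\langle x\rangle+\frac14,\langle x\rangle+\frac34]$. So the first $K+1$ binary digits of $x'$ spell $\langle x\rangle$, and $x'$ is at least $2^{-K-3}$ away from every multiple of $2^{-K-1}$. Starting from $(x',\mu,0)$, iterate $K+1$ times the map

$$(s,m,a)\mapsto\big(\operatorname{clip}(2s-b),\ m/2,\ a\oplus\min\{b,m\}\big),\qquad b=\tau_{K+3}(s).$$

At step $i$, the number $b$ is exactly the $i$-th digit, and $b\mu2^{1-i}$ is added to $a$. The final value of $a$ is $\mu\langle x\rangle/N$. ■

Write $\operatorname{snap}(x)=\operatorname{mult}(1,x)$, applied coordinatewise to tuples.

Fix a polynomial-time predicate $R$. For a word $W$ and quantifiers $\mathsf Q_1,\dots,\mathsf Q_k$, consider

$$\pi(j_1,\dots,j_r)\iff\mathsf Q_1j_{r+1}\cdots\mathsf Q_kj_{r+k}\ R(W,j_1,\dots,j_{r+k}). \tag{2}$$

Every $j_i$ ranges over $\{0,\dots,N\}$ and is written with $K+1$ bits. The word $W$ is self-delimiting and records $p$, $r$ and $k$.

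Form (2) covers any property decided by an alternating machine that runs in time polynomial in $K$ and makes at most $K$ binary choices, in $k$ alternating blocks. The bits of $j_{r+i}$ record the choices made in block $i$.

**Lemma 5** *In time polynomial in $|W|+p+r+k$, one can construct a routine $P$ such that $P(x)$ is the truth value, $0$ or $1$, of $\pi(\langle x_1\rangle,\dots,\langle x_r\rangle)$ whenever all $\rho(x_i)\le1/2$.*

PROOF. First let $k=0$. Simulate $R$ by a machine with finitely many binary stacks, each padded below with zeros, and with absorbing final states. Store a stack $s_1s_2\cdots$ as $s=\sum s_i2^{-i}$.

The digits of $\operatorname{snap}(x_i)/2$ spell $\langle x_i\rangle$. The input stack is therefore a sum of the code of $W$ and shifted copies of these numbers, and it is short.

Let $M$ bound the input length plus the running time. Every stack value that occurs is a multiple of $2^{-M}$, so $\tau_M(s)$ is its top bit. A pop gives $2s-\tau_M(s)$, and a push of $b$ gives $(s+b)/2$. Store the state in $0$-$1$ variables. Gates compute a $0$-$1$ flag for each possible action, and the new stack is the maximum over actions of $\min\{\text{flag},\text{result}\}$. One step of the machine is thus short, and so are $M$ steps.

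It remains to add one quantifier at an additive polynomial cost. Complementation is $1\ominus P$, so only $\exists$ need be treated. Let $P(x,z)$ be the routine already constructed. The difficulty is that a search must have a unique maximizer for every real $x$. Define

$$\sigma(z)=\max\{0,1-2\rho(z)\},\qquad \theta=\min_i\sigma(x_i),\qquad \omega(z)=\min\{\sigma(z),P(x,z)\},$$

with $\theta=1$ if $x$ is empty. Then put

$$h(z)=\min\{z+3\omega(z),\ 3-z\},\qquad g(x,z)=\tfrac14\big(1+h(\min\{z,\theta\})-(z\ominus\theta)\big).$$

For $z>\theta$ one has $g(x,z)<g(x,\theta)$. So the maximizers of $g(x,\cdot)$ are those of $h$ on $[0,\theta]$. If $\theta=0$, the maximizer is unique.

Suppose that $\theta>0$. Then every $\rho(x_i)<1/2$. Hence $\omega(z)=\sigma(z)$ if $\sigma(z)>0$ and $\langle z\rangle$ is a witness for the quantifier, and $\omega(z)=0$ otherwise. There are two cases.

- If there is no witness, then $h(z)=z$, and the unique maximizer is $\theta$.
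- Otherwise let $j^*$ be the least witness. On $[0,j^*/N]$ the function $\omega$ is nondecreasing and reaches $1$. So $2z+3\omega(z)=3$ at exactly one point $z^*$ of this interval. The function $h$ increases strictly on $[0,z^*]$, and $h(z)\le3-z<h(z^*)$ for $z>z^*$. The unique maximizer is $\min\{\theta,z^*\}$.

A search over $g$ is therefore allowed. If every $Nx_i$ is an integer, then $\theta=1$. The maximum of $g$ is then $1/2$ without a witness, and at least $3/4$ with one. The required routine is

$$\operatorname{clip}\Big(4\max_z g(\operatorname{snap}(x),z)-2\Big).\qquad ■$$

The next lemma lets a computation fade out continuously. For a routine $f$ and $\lambda\in[0,1]$, define

$$f^*(\lambda;x)=\lambda f\big(\min\{x,\lambda\}/\lambda\big)\quad(\lambda>0),\qquad f^*(0;x)=0,$$

where the minimum is taken coordinatewise.

**Lemma 6** *A library for $f$ can be converted in polynomial time into a library for $f^*$.*

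PROOF. In every body, first cap the arguments at $\lambda$. Replace the constant $1$ by $\lambda$, replace $a\oplus b$ by $\min\{\lambda,a\oplus b\}$, and replace each call to $f_q$ by a call to $f_q^*$. Replace a search over $f_q$ by $2\max_z g-1$, where

$$g=\tfrac12\big(1+f_q^*(\lambda;a,z)-(z\ominus\lambda)\big).$$

Any $z>\lambda$ is worse than $z=\lambda$. On $[0,\lambda]$, the maximizer is unique by scaling if $\lambda>0$, and trivially if $\lambda=0$. The search is therefore allowed. By induction, each variable is $\lambda$ times its counterpart in the original computation on the rescaled arguments, and is $0$ when $\lambda=0$. ■

### 5.3 Continuous maps

Lemma 5 works only near a grid, and no continuous routine can round all real inputs to that grid. Instead, the top division will be asked for an exact description of the point $(u,F(u))$. The description is unique, and it can be checked using Lemmas 4 through 6.

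**Theorem 4** *Let a formula $\varphi$ define the graph of a continuous map $F:[0,1]^d\to[0,1]^e$. In time polynomial in the length of $\varphi$, one can construct a well-posed hierarchy that realizes $F$ and has at most two divisions per level. With at most three divisions per level, each level's equilibrium can be made unique among mixed strategies.*

PROOF. Let $D=d+e$, let $G\subseteq[0,1]^D$ be the graph, and let $H$ be as in Lemma 3.

*Step 1: a triangulation.* Consider all affine functions on $\mathbb R^D$ with integer coefficients of absolute value at most $H$. A *cell* is a maximal set on which each of them has constant sign. By Lemma 3, $G$ is a union of cells. Since $G$ is compact, the closures of these cells form a polytopal complex.

Let an integer vector $a=(a_0,\dots,a_D)$ with $a_0\ge1$ stand for the point $(a_1,\dots,a_D)/a_0$. By Cramer's rule, each vertex of the complex has a common denominator at most $D!\,H^D$. A cell contains the centroid of any maximal affinely independent set of vertices of its closure. So every cell of $G$ contains a point whose vector has entries in $\{0,\dots,B\}$, where

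$$B=(D+1)(D!\,H^D)^{D+1}.$$

Call the lexicographically least such vector the *label* of the cell.

One point has now been chosen in each cell. These points determine a derived, or barycentric, subdivision of the complex (see Rourke and Sanderson [12]). Call a sequence of distinct cells a *chain* if each lies in the closure of the next. The subdivision has the following property:

(T) Every point of $G$ is, in exactly one way, a convex combination with positive weights of the chosen points of a chain of cells of $G$. Every such combination lies in $G$.

*Step 2: recognizing labels.* Let $\mathrm{Lab}_i(a)$ say that $a$ labels an $i$-dimensional cell of $G$. Let $\mathrm{Inc}(a,a')$ say that the point of $a$ lies in the closure of the cell of $a'$. Both are false if an entry exceeds $B$ or a leading entry is $0$.

Membership of a point in $G$ is decided by Lemma 3(ii). Equality and incidence of cells are sign conditions, quantified over the affine functions of Step 1. Lexicographic minimality requires one more quantifier. The dimension of a cell is $D$ minus the largest number of linearly independent functions among those that vanish on it.

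All the integers involved have exponentially many bits. So, for some $p$ polynomial in the length of $\varphi$ and large enough that $N\ge B$, both predicates have form (2). Lemma 5 gives short routines for them, denoted by the same names.

*Step 3: a unique description.* Introduce variables $y\in[0,1]^e$ and, for $i=0,\dots,D$, variables $\lambda_i\in[0,1]$ and $\xi_i\in[0,1]^{D+1}$. Consider the conditions

- (C1) Every $\xi_{il}\le\lambda_i$. If $\lambda_i>0$, then $a^i=N\xi_i/\lambda_i$ is an integer vector satisfying $\mathrm{Lab}_i$.
- (C2) If $i<j$ and $\lambda_i,\lambda_j>0$, then $\mathrm{Inc}(a^i,a^j)$ holds.
- (C3) $\sum_i\xi_i=(1,u,y)/N$.

Under (C1) and (C2), the vectors $a^i$ with $\lambda_i>0$ label a chain. Condition (C3) then reads $\sum\lambda_ia^i=(1,u,y)$. It says that $(u,y)$ is the convex combination of the chosen points of this chain with weights $\lambda_ia_0^i$.

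By (T), this forces $y=F(u)$ and determines every $\lambda_i$ and $\xi_i$. For a dimension missing from the chain, $\lambda_i=0$ and $\xi_i=0$. Conversely, the chain given by (T) yields a solution within the stated bounds, since $a_0^i\ge1$ and $B\le N$. Thus (C1)–(C3) have exactly one solution for each $u$.

*Step 4: checking the description.* Let $E(u,y,\lambda,\xi)$ be the maximum of three groups of terms. The first consists of

$$\xi_{il}\ominus\lambda_i,\qquad \rho^*(\lambda_i;\xi_{il}),\qquad \lambda_i\ominus\mathrm{Lab}_i^*(\lambda_i;\xi_i).$$

These all vanish exactly when (C1) holds.

For $i<j$, put $\mu=\min\{\lambda_i,\lambda_j\}$ and $\tilde\xi_{il}=\operatorname{mult}^*(\lambda_i;\mu,\xi_{il})$, and define $\tilde\xi_j$ in the same way. The second group consists of

$$\mu\ominus\mathrm{Inc}^*(\mu;\tilde\xi_i,\tilde\xi_j).$$

Such a term is $0$ if $\mu=0$. If $\mu>0$ and (C1) holds, then $\tilde\xi_i=\mu a^i/N$ and $\tilde\xi_j=\mu a^j/N$. Given (C1), this group therefore vanishes exactly when (C2) holds.

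The third group consists of the clipped absolute differences between the two sides of (C3).

By Lemmas 4 through 6, $E$ is short. It is nonnegative, and it has exactly one zero for each $u$.

*Step 5: the hierarchy.* Apply either version of Theorem 3 to $E$. Above the resulting hierarchy, place one division that chooses $(y,\lambda,\xi)$ in the unit cube and minimizes the output variable. The lower levels are well posed for all of its choices. Its own optimal choice is the unique zero of $E$, at which $y=F(u)$. ■

Yang and Bialas suggest that a perturbation may sometimes restore Assumption 1. Theorems 1 and 4 give an exact alternative.

**Corollary 1** *Suppose that a hierarchy, with any number of divisions and no uniqueness assumption, realizes a continuous map $F:[0,1]^d\to[0,1]^e$. It can be converted in polynomial time into a well-posed hierarchy that realizes $F$ and has at most two divisions per level.*

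### 5.4 Partial maps

**Theorem 5** *Let a formula define the graph of a partial map $F$ from $[0,1]^d$ to $[0,1]^e$. In polynomial time, one can construct a hierarchy that satisfies Assumption 1, realizes $F$, and has at most two divisions per level.*

PROOF. Let $G_0\subseteq[0,1]^D$ be the graph, and put $G_{i+1}=\overline{G_i}\setminus G_i$. Each $G_i$ is a union of cells. The dimension drops at each step until the set is empty, so $G_{D+1}=\emptyset$ and

$$G_0=\overline{G_0}\setminus\big(\overline{G_1}\setminus(\cdots\setminus\overline{G_D})\big). \tag{3}$$

These sets have formulas of polynomial length, because $G_i$ occurs only once in

$$x\in G_{i+1}\iff\forall\varepsilon\ge0\ \exists\tilde x\ \big[\|\tilde x-x\|_\infty\le\varepsilon\wedge(\tilde x\in G_i\leftrightarrow\varepsilon>0)\big].$$

Let $\delta_i(x)=\min\{1,\operatorname{dist}_\infty(x,G_i)\}$, with $\delta_i=1$ if $G_i$ is empty. This function is continuous, has a formula of polynomial length, and vanishes exactly on $\overline{G_i}$. By Theorem 4, a well-posed hierarchy realizes $(\delta_0,\dots,\delta_D)$. Two more components are needed.

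A *veto level* has two divisions, choosing $a,b\in[0,1]$, with payoffs

$$-|a-b|\qquad\text{and}\qquad\min\{|a-b|,o\}-b/2.$$

The number $o\in[0,1]$ and the rescaled payoffs are computed below this level, and $o$ does not depend on $(a,b)$. Every equilibrium has $a=b$. If $o=0$, the only equilibrium is $(0,0)$. If $o>0$, a small move of $b$ is profitable whenever $a=b$, so there is no equilibrium.

A *sign block* with input $\delta\in[0,1]$ begins with a division that chooses $s\in[\delta,1]$ and minimizes $s$. It continues with a veto level with $o=\min\{s,1-s\}$, and then the gates for that level. Only $s\in\{0,1\}$ has an equilibrium continuation. The block therefore satisfies Assumption 1 and has exactly one outcome for every $\delta$. In it, $s=0$ if $\delta=0$, and $s=1$ otherwise.

Now stack the following, from the top down:

1. a division that chooses $y\in[0,1]^e$ and has objective $0$ (omitted if $e=0$);
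2. a veto level;
3. the hierarchy for $(\delta_0,\dots,\delta_D)$ at $(u,y)$;
4. a sign block for each $\delta_i$;
5. gates that use (3) to compute $o=0$ if $(u,y)\in G_0$ and $o=1$ otherwise, followed by the payoffs for item 2.

Each block in items 3 through 5 has exactly one outcome for all its inputs, and its objectives involve only its own variables. Stacking the blocks therefore leaves their behavior unchanged. Item 2 has one equilibrium if $(u,y)\in G_0$, and none otherwise. For each $u$, the top division is left with the single choice $F(u)$ when this is defined, and with no choice when it is not. ■

## 6 Finding Equilibrium Solutions

Throughout this section $d=0$, which is the setting of [19].

### 6.1 Example three

Let $f_0(x)=x/2$ and $f_{i+1}(x)=f_i(f_i(x))$, and let a final routine return $f_n(1)$. The construction of Theorem 3 gives a well-posed hierarchy with $O(n)$ variables whose equilibrium has a coordinate equal to

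$$2^{-2^n}.$$

Each row of the constraint matrix has Euclidean norm at most $3$. By Cramer's rule and Hadamard's inequality, every nonzero coordinate of an extreme point of $S$ is at least $2^{-O(n)}$. For large $n$, the only equilibrium is therefore not an extreme point, contrary to Theorem 6 of [19].

The extreme points of any rational polytope have polynomial encoding length. By Theorem 2, any strict hierarchy with this equilibrium coordinate has encoding length $2^{\Omega(n)}$. This applies, in particular, to hierarchies that satisfy Assumption 1 and have one division per level.

### 6.2 Computational complexity

In the next result, the upper bounds in (i) and (ii) hold for arbitrary hierarchies. The reductions produce only hierarchies with the stated properties.

**Corollary 2** *Let the number of levels be part of the input.*

(i) *For well-posed hierarchies, deciding whether a given equilibrium coordinate is at least $1/2$ is $\mathsf{AEXP}_{\rm poly}$-complete. Hardness holds with at most two divisions per level, one variable per division, integer data of absolute value at most $2$, and a coordinate that equals $0$ or $1$.*

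(ii) *Under Assumption 1, deciding whether an equilibrium exists is $\mathsf{AEXP}_{\rm poly}$-complete, even with at most two divisions per level.*

(iii) *For strict hierarchies, the equilibrium can be found in polynomial space.*

PROOF. The upper bounds in (i) and (ii) follow from Theorem 1 and Lemma 3(ii).

Membership of a word in a language of $\mathsf{AEXP}_{\rm poly}$ has form (2), with $r=0$ and with $p$ and $k$ polynomially bounded. Lemma 5 and Theorem 3 give a hierarchy whose output is its truth value. This proves (i).

By Theorem 1, the statement that this output is $1$ is a sentence of polynomial length. Theorem 5 with $d=e=0$ turns it into a hierarchy that has an equilibrium exactly when the sentence is true. This proves (ii).

For (iii), name faces by their tight constraints. By Theorem 2, a face $\Phi$ lies in $S^{k+1}$ exactly when it lies in $S^k$ and one relative interior point of $\Phi$ has no profitable deviation into any face contained in $S^k$. Linear programming finds such a point and tests each face for deviations. The recursion has depth $L$ and uses polynomial space at each depth. Apply it to the vertices in turn. ■

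By the deterministic time hierarchy theorem, there is an $\epsilon>0$ such that no algorithm solves all instances of (i) of length $n$ in time $O(2^{n^\epsilon})$. Since $\mathsf{NP}\ne\mathsf{NEXP}$, there is also no polynomial-time reduction from (i) to mixed-integer linear feasibility. The hard coordinate is $0$ or $1$, so the time bound also applies to approximating it with error less than $1/2$.

## 7 Conclusions

Uniqueness of the equilibrium at every level does not make a linear hierarchy simple. Up to polynomial changes in size, well-posed hierarchies describe exactly the continuous definable maps, and hierarchies satisfying Assumption 1 describe exactly the definable partial maps. Two simultaneous decision makers are enough for both statements. The extreme point picture is recovered when each division's best response is unique as well.

The constructions use a growing number of levels, and they rely on exact ties among best responses. Theorem 2 and Example three show that such ties cannot be avoided in general. No stability under perturbation of the data is claimed. It remains open whether two divisions per level suffice in Theorem 4 when uniqueness is required among mixed strategies.
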